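# WEAK CONVERGENCE OF HESSIAN-DAMPED AND MIRROR DYNAMICS: A NECESSARY AND SUFFICIENT CONDITION ON THE KERNEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the inertial system $\ddot x+\nabla^2f(x)\dot x+\nabla\Phi(x)=0$ on a real Hilbert space, where the kernel $f$ is strongly convex and $\nabla f$ is Lipschitz continuous on bounded sets. We prove that its solutions converge weakly, for every convex $\Phi$ with a Lipschitz gradient and a minimizer, if and only if $f$ has the following property: a sequence converges weakly whenever its Bregman distance from every point converges. This is strictly weaker than the usual assumption that $\nabla f$ is weakly sequentially continuous. In reflexive Banach spaces, for supercoercive kernels that are uniformly convex and uniformly smooth on bounded sets, the same property characterizes the weak convergence of the Bregman proximal point method and of alternating Bregman projections. If the kernel is also strongly convex, it characterizes that of the mirror flow and of mirror descent. The property fails for powers of the norm of $L^r(0,1)$, $1<r<\infty$, $r\neq2$. The divergent trajectories are built from countably many consistent linear inequalities and a suitable initial point. We also construct an entropic mirror flow that does not converge weakly.

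**Key words.** Hessian-driven damping, Bregman distance, weak convergence, Opial lemma, mirror descent, linear inequalities

**AMS subject classifications.** 37N40, 46N10, 47J25, 65K05, 90C25

## 1. Introduction

Let $f$ and $\Phi$ be convex functions on a real Hilbert space $X$. This paper is about the long-time behavior of

$$\ddot x+\nabla^2f(x)\dot x+\nabla\Phi(x)=0. \tag{ID}$$

Niederländer [17] introduced this system, with $\Phi(x)=\|Ax-b\|^2/2$, to minimize $f$ subject to $Ax=b$. His analysis rests on the Bregman distance

$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$

For strongly convex $f$, he gives two convergence proofs. The first [17, Theorem 4.1] is of Opial type. It carries over to general convex potentials, but requires $\nabla f$ to be weakly sequentially continuous. The second [17, Theorem 4.3] dispenses with this assumption and yields strong convergence, but uses a symmetry that is particular to equality constraints.

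The symmetry is lost for inequalities $Ax\le b$, whose potential is $\|(Ax-b)_+\|^2/2$. This leads to the question answered here: for which $f$ do the solutions of (ID) converge weakly, whatever the convex potential?

**Motivation and perspectives.** The question is shared by a whole family of methods.

*Euclidean geometry.* For quadratic $f$, the system (ID) is the heavy ball with friction, whose weak convergence is due to Álvarez [1]. The first-order counterpart is Bruck's theorem [8]. Both rely on Opial's lemma [18]. Strong convergence can fail for steepest descent, the proximal point method and alternating projections; see Baillon [3], Güler [12] and Hundal [13].

*Bregman geometry.* Dropping $\ddot x$ in (ID) gives the mirror flow, or Hessian–Riemannian gradient flow [2]. Its discretizations are mirror descent [4, 16] and the Bregman proximal point method [10], and Bregman's projection method [7] is a close relative. In all these methods, $D_f(\xi,x(t))$ converges for every solution $\xi$, and every weak cluster point is a solution. To exclude two distinct cluster points, one assumes that $\nabla f$ is weakly sequentially continuous, or imposes a condition designed for this purpose. See Reich [19], Butnariu and Iusem [9], Bauschke, Borwein, and Combettes [5], and Kamimura, Kohsaka, and Takahashi [15].

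Weak continuity fails for the duality mappings of $L^r(0,1)$, $r\ne2$ [18]. To our knowledge, it was not known whether the methods can then actually diverge. The planar counterexamples of Bolte and Pauwels [6] concern a different effect, which occurs at the boundary of the domain of $f$.

**Presentation of the results.** We show that the answer depends only on the following condition.

> **(W)** Every sequence $(x_n)$ in $X$ such that $D_f(\xi,x_n)$ has a finite limit for every $\xi\in X$ is weakly convergent.

Under the assumptions of section 2, Theorem 5.1 states that (W) is necessary and sufficient for the weak convergence of all trajectories, for all admissible potentials. This holds separately for (ID), the mirror flow, mirror descent and the proximal point method. Theorem 6.1 gives the same characterization for alternating Bregman projections onto two sets.

Condition (W) involves all $\xi\in X$, whereas the dynamics only control the distances from minimizers. Sufficiency rests on the fact that (W) nevertheless implies Opial's lemma for every reference set (Theorem 3.1). Necessity rests on a converse of that lemma (Theorem 4.6). Suppose that a sequence satisfies Opial's hypotheses relative to a finite-dimensional affine subspace and does not converge strongly. Then a subsequence is followed, to any prescribed accuracy in norm, by a trajectory for a suitable system of linear inequalities.

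The condition is easy to test. It holds for $\|x\|^2/2+\|x\|^4/4$ on a Hilbert space, although the gradient is not weakly sequentially continuous in infinite dimensions. It holds for the powers of the norm of $\ell^r$. It fails for the powers of the norm of $L^r(0,1)$ when $r\ne2$. It also fails for a quartic polynomial that meets the assumptions on $f$ in [17, Theorem 4.3]. The Boltzmann–Shannon entropy lies outside our standing assumptions, but the construction applies to its mirror flow too (Theorem 6.2).

**Organization of the paper.** Section 2 collects the Lyapunov estimates, and section 3 proves the Opial lemma. Section 4 contains the construction for linear inequalities. The characterization follows in section 5. Alternating projections and the entropy are treated in section 6, and examples in section 7.

## 2. General properties

From now on, $X$ is a real reflexive Banach space with dual $X^*$. We assume that

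**(A1)** $f:X\to\mathbb R$ is convex and Fréchet differentiable, and $\nabla f$ is uniformly continuous on bounded sets;

**(A2)** $f$ is uniformly convex on bounded sets, and $f(x)/\|x\|\to+\infty$ as $\|x\|\to+\infty$.

We use the following standard consequences; cf. [20, section 3.6]. The conjugate $f^*$ satisfies (A1)–(A2) on $X^*$. The maps $\nabla f$ and $\nabla f^*$ are mutually inverse and bounded on bounded sets. We have

$$D_f(\xi,x)=f(\xi)+f^*(\nabla f(x))-\langle\nabla f(x),\xi\rangle, \tag{2.1}$$

so the sublevel sets of $D_f(\xi,\cdot)$ are bounded. Finally, for bounded sequences,

$$D_f(y_n,x_n)\to0\iff\|y_n-x_n\|\to0, \tag{2.2}$$

and likewise for $f^*$. We call $f$ $\alpha$-strongly convex, with $\alpha>0$, if $D_f(y,x)\ge\alpha\|y-x\|^2/2$ for all $x,y$.

We study four dynamics for a pair $(x(t),p(t))\in X\times X^*$. Whenever one of them is discussed, the assumptions in its row are in force.

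| Dynamics | Equations | Additional assumptions |
|---|---|---|
| (ID) | $\dot p=-\nabla\Phi(x)$, $\ p=\dot x+\nabla f(x)$ | $X$ is Hilbert, $f$ is $\alpha$-strongly convex, $\nabla f$ is Lipschitz on bounded sets |
| (MF) mirror flow | $\dot p=-\nabla\Phi(x)$, $\ p=\nabla f(x)$ | $f$ is $\alpha$-strongly convex |
| (MD) mirror descent | $p(t+1)=p(t)-\nabla\Phi(x(t))$, $\ p=\nabla f(x)$ | $f$ is $\alpha$-strongly convex |
| (PP) proximal point | $p(t+1)=p(t)-\nabla\Phi(x(t+1))$, $\ p=\nabla f(x)$ | none |

For $f\in\mathcal C^2$, the first row is the equation of the introduction. In the last two rows, $t$ is an integer, and a constant step size has been absorbed into $\Phi$.

A potential $\Phi:X\to\mathbb R$ is *admissible* if it is convex, has a Lipschitz continuous gradient, and $S=\operatorname{argmin}\Phi$ is non-empty. For (MD), the Lipschitz constant must be at most $\alpha$.

The next proposition is essentially known. Its Lyapunov function for (ID) is the one in [17, (3.2)].

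**Proposition 2.1.** *Let $\Phi$ be admissible. Each of the four dynamics has a unique global trajectory for given initial data. Moreover,*

*(i) for each $\xi\in S$, there is a non-increasing function $E_\xi$ with $E_\xi(t)\ge D_f(\xi,x(t))/2$ and $E_\xi(t)-D_f(\xi,x(t))\to0$;*

*(ii) $\Phi(x(t))\to\min\Phi$ and $p(t)-\nabla f(x(t))\to0$.*

*In particular, $x$ is bounded, $D_f(\xi,x(t))$ converges for each $\xi\in S$, and every weak sequential cluster point of $x(t)$ as $t\to+\infty$ belongs to $S$.*

*Proof.* We may assume that $\min\Phi=0$.

For (ID), the vector field for $(x,p)$ is Lipschitz on bounded sets, so there is a unique maximal solution. The curve $q=\nabla f(x)$ is locally Lipschitz. Almost everywhere, $\ddot x+\dot q+\nabla\Phi(x)=0$ and $\langle\dot q,\dot x\rangle\ge\alpha\|\dot x\|^2$. Set

$$G=\|\dot x\|^2+2\Phi(x),\qquad E_\xi=D_f(\xi,x)+\langle\dot x,x-\xi\rangle+G/\alpha .$$

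Then $\dot G\le-2\alpha\|\dot x\|^2$. By (2.1), the derivative of $D_f(\xi,x)$ is $\langle\dot q,x-\xi\rangle$, whence

$$\dot E_\xi\le-\langle\nabla\Phi(x),x-\xi\rangle-\|\dot x\|^2\le-G/2 .$$

Since $|\langle\dot x,x-\xi\rangle|\le\|\dot x\|^2/\alpha+\alpha\|x-\xi\|^2/4$, we have $E_\xi\ge D_f(\xi,x)/2$. Thus $x$ and $\dot x$ are bounded, and the solution is global. The function $G$ is non-increasing and integrable, so it tends to zero. This proves (i) and (ii).

In the other cases, take $E_\xi=D_f(\xi,x)$. For (MF), the field $-\nabla\Phi\circ\nabla f^*$ is Lipschitz, and $\dot E_\xi\le-\Phi(x)$. Hence $x$ is bounded and Lipschitz. So $\Phi(x(\cdot))$ is integrable and Lipschitz, and it tends to zero.

For (PP), the next iterate $x^+$ is the unique minimizer of $\Phi+D_f(\cdot,x)$. For both (PP) and (MD), we have the three-point identity

$$D_f(\xi,x^+)=D_f(\xi,x)-D_f(x^+,x)+\langle p^+-p,x^+-\xi\rangle .$$

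The last term is at most $-\Phi(x^+)$ for (PP). For (MD), the descent lemma bounds it by $-\Phi(x^+)+\alpha\|x^+-x\|^2/2$. In both cases, $D_f(\xi,x^+)\le D_f(\xi,x)-\Phi(x^+)$, which gives (i) and (ii).

The assertion on cluster points follows from the weak lower semicontinuity of $\Phi$. ∎

## 3. An Opial lemma for Bregman distances

By (2.1), condition (W) is equivalent to the following statement about sequences in $X^*$:

$$(p_n)\text{ converges weakly and }(f^*(p_n))\text{ converges}\ \Longrightarrow\ (\nabla f^*(p_n))\text{ converges weakly}. \tag{3.1}$$

If $\nabla f$ is weakly sequentially continuous and $p_n\rightharpoonup p$, then every weak cluster point of $\nabla f^*(p_n)$ equals $\nabla f^*(p)$. So weak sequential continuity implies (W).

We pass from (W) to Opial's lemma through a structural property of $f^*$: two limits of weakly null translates of $f^*$ that agree at one point agree everywhere. Limits of this kind are familiar in Banach space geometry; compare Kalton's property (M) [14].

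**Theorem 3.1.** *Under* (A1)–(A2), *the following assertions are equivalent:*

*(i) $f$ satisfies* (W).

*(ii) If $u_n\rightharpoonup0$ and $v_n\rightharpoonup0$ in $X^*$, and $f^*(p+u_n)-f^*(p+v_n)\to0$ for one $p\in X^*$, then the same holds for every $p\in X^*$.*

*(iii) Let $S\subset X$ be non-empty. If $D_f(\xi,x_n)$ converges for each $\xi\in S$, and every weak sequential cluster point of $(x_n)$ lies in $S$, then $(x_n)$ converges weakly.*

*Proof.* (i) ⟹ (ii). Suppose that $f^*(p+u_n)-f^*(p+v_n)\to0$ but that, after extraction,

$$|f^*(p+h+u_n)-f^*(p+h+v_n)|\ge c>0 \tag{3.2}$$

for some $h\in X^*$. For every $q\in X^*$ and every weakly null $(w_n)$,

$$f^*(q+w_n)-f^*(q)=D_{f^*}(q+w_n,q)+o(1). \tag{3.3}$$

If one of $(u_n)$, $(v_n)$ tended strongly to zero along a subsequence, then so would the other, by (3.3) and (2.2). This contradicts (3.2). We may therefore assume that both sequences are bounded away from zero.

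By the Arzelà–Ascoli theorem and (A1) for $f^*$, after a further extraction the limits

$$U(\theta,r)=\lim_n f^*(p+\theta h+ru_n),\qquad V(\theta)=\lim_n f^*(p+\theta h+v_n)$$

exist locally uniformly in $(\theta,r)\in\mathbb R^2$, together with the first derivatives. By (3.3) and (2.2), we have $V(\theta)>U(\theta,0)$, and $U(\theta,r)>U(\theta,0)$ for $r>0$. Since $U$ is convex, $\partial_rU>0$ for $r>0$, and $U(\theta,r)\to+\infty$ as $r\to+\infty$. Hence there is a unique $\rho(\theta)>0$ with

$$U(\theta,\rho(\theta))=V(\theta). \tag{3.4}$$

We have $\rho(0)=1$, and $\rho$ is of class $\mathcal C^1$ by the implicit function theorem.

Fix $\theta$, and interlace the sequences $p+\theta h+\rho(\theta)u_n$ and $p+\theta h+v_n$. The resulting sequence converges weakly, and its $f^*$-values converge by (3.4). By (3.1), the images of the two sequences under $\nabla f^*$ have the same weak limit. Pairing with $h$ gives

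$$\partial_\theta U(\theta,\rho(\theta))=V'(\theta).$$

Differentiating (3.4), we find $\rho'(\theta)=0$. Thus $\rho\equiv1$ and $U(1,1)=V(1)$, which contradicts (3.2).

(ii) ⟹ (iii). The sequence $(x_n)$ is bounded. Let $y_n\rightharpoonup\bar y$ and $z_n\rightharpoonup\bar z$ be two subsequences. After extraction, we can write

$$\nabla f(y_n)=p+u_n,\qquad\nabla f(z_n)=q+v_n,\qquad u_n\rightharpoonup0,\quad v_n\rightharpoonup0 .$$

We may also assume that $f^*(\cdot+u_n)$ and $f^*(\cdot+v_n)$ converge uniformly on the segment $[p,q]$, to functions $U$ and $V$. Since $\bar y,\bar z\in S$, identity (2.1) gives

$$U(p)-V(q)=\langle p-q,\bar y\rangle=\langle p-q,\bar z\rangle .$$

Passing to the limit in

$$f^*(q+u_n)=f^*(p+u_n)+\langle q-p,y_n\rangle+D_{f^*}(q+u_n,p+u_n),$$

we obtain

$$U(q)-V(q)=\lim_nD_{f^*}(q+u_n,p+u_n)\ge0 . \tag{3.5}$$

Symmetrically, $U(p)-V(p)\le0$. So $U-V$ vanishes somewhere on $[p,q]$. By (ii), $f^*(\cdot+u_n)-f^*(\cdot+v_n)\to0$ on all of $X^*$. Now (3.5) and (2.2) yield $p=q$.

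For $h\in X^*$, the functions $\theta\mapsto f^*(p+\theta h+u_n)-f^*(p+\theta h+v_n)$ tend to zero and have equicontinuous derivatives on $[-1,1]$. Their derivatives at $0$, namely $\langle h,y_n-z_n\rangle$, therefore tend to zero. Hence $\bar y=\bar z$.

(iii) ⟹ (i). Take $S=X$. ∎

## 4. The case of linear inequalities

Fix one of the four dynamics. We shall steer its trajectory by adding inequalities with smaller and smaller weights. As in the Euclidean examples of Genel and Lindenstrauss [11], Baillon [3] and Hundal [13], the trajectory is turned through many small angles at little cost in distance.

For a general kernel, the trajectory cannot be computed, and the dynamics need not be nonexpansive. We locate the trajectory through conserved and almost conserved quantities instead. The conservation law is the one behind [17, Theorem 4.4].

### 4.1. Finitely many inequalities

A *system* is a finite or infinite sequence $\mathbf a=(a_j)$ in $X^*$ whose *weight* $\sum_j\|a_j\|^2$ is less than $w_0$. Here $w_0=\min\{1,\alpha\}$ for (MD), and $w_0=1$ otherwise. Put

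$$\Phi_{\mathbf a}(x)=\frac12\sum_j\langle a_j,x\rangle_+^2,\qquad S_{\mathbf a}=\{x\mid\langle a_j,x\rangle\le0\ \ \forall j\},\qquad N_{\mathbf a}=\bigcap_j\ker a_j .$$

The weight is a Lipschitz constant of $\nabla\Phi_{\mathbf a}$. So $\Phi_{\mathbf a}$ is admissible, and its set of minimizers is the cone $S_{\mathbf a}$. An *$\eta$-extension* of a finite system is a system obtained by appending functionals of total weight at most $\eta$.

All trajectories in this section start from a point $x_0$ with $p(0)=\nabla f(x_0)$. For (ID), this means $\dot x(0)=0$. We write $e(x)=D_f(0,x)$, and $E$ for the function $E_\xi$ with $\xi=0$. By (2.1),

$$D_f(\xi,x)=f(\xi)-f(0)+e(x)-\langle\nabla f(x),\xi\rangle . \tag{4.1}$$

The following lemma contains all that we use about the dynamics.

**Lemma 4.1.** *Let $B\subset X$ be bounded. There is $R>0$ such that, for every $x_0\in B$ and every system $\mathbf a$:*

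*(i) $\|x(t)\|\le R$ for all $t$, and the conclusions of Proposition 2.1 hold;*

*(ii) $t\mapsto\langle p(t),\xi\rangle$ is non-decreasing for every $\xi\in S_{\mathbf a}$;*

*(iii) if $\mathbf a$ is finite and $T,\delta>0$, there is $\eta>0$ such that passing to any $\eta$-extension changes $x$, $p$ and $E$ by at most $\delta$ on $[0,T]$.*

*Proof.* (i) We have $e(x(t))\le2E(0)$, and $E(0)$ is bounded uniformly in $x_0\in B$ and $\mathbf a$.

(ii) For $\xi\in S_{\mathbf a}$ and any $x$, we have $\langle\nabla\Phi_{\mathbf a}(x),\xi\rangle=\sum_j\langle a_j,x\rangle_+\langle a_j,\xi\rangle\le0$.

(iii) On the ball of radius $R$, an $\eta$-extension changes the potential by at most $\eta R^2/2$ and its gradient by at most $\eta R$. For (ID) and (MF), apply Gronwall's inequality. For (MD), use induction on $t$. For (PP), mark the perturbed trajectory with a prime. At time $t+1$, the monotonicity of $\nabla\Phi_{\mathbf a}$ gives

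$$D_f(x',x)\le\langle\nabla f(x')-\nabla f(x),x'-x\rangle\le2R\big(\|p'(t)-p(t)\|+\eta R\big),$$

and we conclude by (2.2) and induction. ∎

In Lemmas 4.2–4.4, the point $x_0$ and the bound $R$ are fixed.

**Lemma 4.2.** *Let $\mathbf a$ be a finite system.*

*(i) Its trajectory converges strongly to a point $z\in S_{\mathbf a}$, called the limit of $\mathbf a$. The functional $\nabla f(z)-\nabla f(x_0)$ vanishes on $N_{\mathbf a}$.*

*(ii) For every $\delta>0$, there is $\eta>0$ such that the limit $z'$ of any finite $\eta$-extension $\mathbf a'$ satisfies*

$$-D_f(\xi,z)-\delta\|\xi\|\le e(z')-e(z)\le\delta,\qquad\forall\xi\in S_{\mathbf a'} .$$

*Proof.* (i) By Lemma 4.1(ii), $p(t)-p(0)$ vanishes on $N_{\mathbf a}$. It thus stays in a finite-dimensional space, and it is bounded. Since $p(t)-\nabla f(x(t))\to0$, the trajectory has a strong cluster point $z$, which lies in $S_{\mathbf a}$. The limit of $D_f(z,x(t))$ exists and must be zero. Hence $x(t)\to z$ and $p(t)\to\nabla f(z)$.

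(ii) Choose $T$ with $\|p(T)-\nabla f(z)\|\le\delta/2$ and $E(T)\le e(z)+\delta/2$. Take $\eta$ from Lemma 4.1(iii), applied with $\delta/2$. Then $e(z')\le E'(T)\le e(z)+\delta$. For $\xi\in S_{\mathbf a'}$, Lemma 4.1(ii) gives

$$\langle\nabla f(z'),\xi\rangle\ge\langle p'(T),\xi\rangle\ge\langle\nabla f(z),\xi\rangle-\delta\|\xi\| .$$

By (4.1), it follows that $0\le D_f(\xi,z')\le D_f(\xi,z)+e(z')-e(z)+\delta\|\xi\|$. ∎

### 4.2. Steering the limit

Finitely many inequalities leave a subspace of finite codimension unconstrained. The next lemma shows that, if this subspace is well chosen, the conservation law keeps the component of the limit in it small.

**Lemma 4.3.** *Let $V\subset X$ be a finite-dimensional subspace, let $N$ be a closed subspace of finite codimension, and let $\varepsilon>0$. There is a closed subspace $M\subset N$ of finite codimension such that, for $v\in V$ and $w\in M$,*

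$$\|v+w\|\le R\quad\text{and}\quad\langle\nabla f(v+w)-\nabla f(x_0),w\rangle=0\quad\Longrightarrow\quad\|w\|\le\varepsilon .$$

*Proof.* Choose finitely many functionals $\varphi_i$ of norm one such that $\max_i\langle\varphi_i,v\rangle\ge\|v\|/2$ on $V$. For $\kappa>0$, choose a finite $\kappa$-net of the compact set

$$\{\nabla f(v)-\nabla f(x_0)\mid v\in V,\ \|v\|\le2R\}.$$

Let $M$ be the subspace of $N$ on which all $\varphi_i$ and all elements of the net vanish. For $v,w$ as in the statement, $\|v\|\le2R$ and $\|w\|\le3R$. Therefore

$$D_f(v,v+w)\le\langle\nabla f(v+w)-\nabla f(v),w\rangle=\langle\nabla f(x_0)-\nabla f(v),w\rangle\le3R\kappa .$$

By (2.2), it suffices to take $\kappa$ small. ∎

Let $L\subset X$ be a finite-dimensional linear subspace. We now turn the limit around $L$ into any unconstrained direction, with almost no change in $e$.

**Lemma 4.4.** *Let $\mathbf a$ be a finite system with limit $z$ and $L\subset N_{\mathbf a}$. Let $y\in N_{\mathbf a}$ be such that $z$ and $y$ are linearly independent modulo $L$. For all $\delta,\eta>0$, there is a finite $\eta$-extension $\mathbf a'$ with $L\subset N_{\mathbf a'}$ whose limit $z'$ satisfies*

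$$|e(z')-e(z)|\le\delta\qquad\text{and}\qquad\operatorname{dist}(z',L+\mathbb R_+y)\le\delta .$$

*Proof.* Let $V=L+\mathbb Rz+\mathbb Ry$. For $\theta\in[0,1]$, set

$$y_\theta=(1-\theta)z+\theta y,\qquad K_\theta=L+\mathbb R_+y_\theta+\mathbb R_+y .$$

These cones decrease as $\theta$ increases. Moreover, $z\in K_0$ and $K_1=L+\mathbb R_+y$.

Let $v=l+sy_\theta+s'y\in K_\theta$, with $l\in L$ and $s,s'\ge0$. Then $s+s'$ is the sum of the $z$- and $y$-coordinates of $v$, which is a fixed linear functional on $V$. Replacing $y_\theta$ by $y_{\theta'}$, we find a constant $C_0$, depending only on $L,z,y$, such that

$$\operatorname{dist}(v,K_{\theta'})\le C_0|\theta'-\theta|\,\|v\|,\qquad\forall v\in K_\theta . \tag{4.2}$$

Put $C=1+C_0(R+1)$, and fix an integer $m\ge C$. Let $M\subset N_{\mathbf a}$ be given by Lemma 4.3 with $\varepsilon=1/m$. Then $K_0+M\subset S_{\mathbf a}$. Each $K_\theta+M$ is the preimage of a finitely generated cone in the finite-dimensional space $X/M$. It is thus defined by finitely many homogeneous linear inequalities. Their functionals vanish on $L+M$ and can be scaled to have arbitrarily small weight.

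Start from $\mathbf a_0=\mathbf a$ and $z_0=z$. For $j=0,\dots,m-1$, form $\mathbf a_{j+1}$ by appending to $\mathbf a_j$ inequalities that define $K_{(j+1)/m}+M$. Give them a weight that is at most $\eta/m$, and small enough for Lemma 4.2(ii) to apply with $1/m^2$ in place of $\delta$. Then $S_{\mathbf a_{j+1}}=K_{(j+1)/m}+M$. Let $z_{j+1}$ be the limit of $\mathbf a_{j+1}$.

For $j\ge1$, write $z_j=v_j+w_j$ with $v_j\in K_{j/m}$ and $w_j\in M$. Since $M\subset N_{\mathbf a_j}$, Lemmas 4.2(i) and 4.3 give $\|z_j-v_j\|\le1/m$. This also holds for $j=0$, with $v_0=z$. By (4.2), for each $j<m$ there is $\xi_j\in K_{(j+1)/m}$ with $\|\xi_j-z_j\|\le C/m$. In particular, $\|\xi_j\|\le R+1$.

Let $\omega$ be the modulus of continuity of $\nabla f$ on the ball of radius $R+1$. Then $D_f(\xi_j,z_j)\le(C/m)\,\omega(C/m)$. Summing the estimates of Lemma 4.2(ii), we obtain

$$|e(z_m)-e(z)|\le C\omega(C/m)+\frac{R+2}{m},\qquad\operatorname{dist}(z_m,K_1)\le\frac1m .$$

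Since $C$ does not depend on $m$, we may take $\mathbf a'=\mathbf a_m$ with $m$ large. ∎

It remains to locate the new limit within $L+\mathbb R_+y$. Define

$$\Lambda(x)=\big(e(x),\nabla f(x)|_L\big)\in\mathbb R\times L^*,$$

and equip $\mathbb R\times L^*$ with the sum norm $|\cdot|$. The map $\Lambda$ is uniformly continuous on bounded sets.

**Lemma 4.5.** *For all $R,c,\varepsilon>0$, there is $\delta>0$ with the following property. If $\|z\|,\|y\|\le R$ and*

$$\operatorname{dist}(y,L)\ge c,\qquad\operatorname{dist}(z,L+\mathbb R_+y)\le\delta,\qquad|\Lambda(z)-\Lambda(y)|\le\delta,$$

*then $\|z-y\|\le\varepsilon$.*

*Proof.* Let $\delta\le1$, and choose $v=l+sy$ with $l\in L$, $s\ge0$ and $\|v-z\|\le\delta$. Then $s\le(R+1)/c$, so $s$ and $\|l\|$ are bounded in terms of $R$ and $c$. Consider the affine function

$$\Delta(\xi)=e(v)-e(y)-\langle\nabla f(v)-\nabla f(y),\xi\rangle .$$

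By (4.1), $\Delta(y)=D_f(y,v)$ and $\Delta(v)=-D_f(v,y)$. Since $\Delta(v)=\Delta(l)+s(\Delta(y)-\Delta(0))$, we get

$$D_f(v,y)+sD_f(y,v)=s\Delta(0)-\Delta(l)\le(1+s+\|l\|)\,|\Lambda(v)-\Lambda(y)| . \tag{4.3}$$

The right-hand side tends to zero with $\delta$, uniformly in $z$ and $y$. The claim follows from (2.2). ∎

### 4.3. A converse of the Opial lemma

**Theorem 4.6.** *Let $L\subset X$ be a finite-dimensional affine subspace. Let $(y_n)$ be a sequence that does not converge strongly, such that $D_f(\xi,y_n)$ converges for every $\xi\in L$ and all its weak sequential cluster points lie in $L$. Let $J_1,J_2,\dots$ be infinite subsets of $\mathbb N$, and let $\varepsilon>0$.*

*Then there are a compact linear operator $A:X\to\ell^2$, a vector $b\in\ell^2$ with $A\xi=b$ for all $\xi\in L$, and a point $x_0\in X$ with the following properties. The potential $\Phi(x)=\|(Ax-b)_+\|^2/2$ is admissible, and the trajectory from $x_0$ satisfies*

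$$\|x(t)-y_{n_k}\|\le\varepsilon,\qquad\forall t\in[t_k,kt_k],\ \ \forall k\ge1,$$

*for some increasing indices $n_k\in J_k$ and some integers $t_k\to+\infty$.*

*Proof.* After a translation, $L$ is a linear subspace. The sequence $(y_n)$ is bounded, and by (4.1), $\Lambda(y_n)$ converges to some $\bar\Lambda$.

No subsequence of $(y_n)$ converges strongly. Indeed, its limit $\xi$ would lie in $L$, so that $D_f(\xi,y_n)\to0$, and hence $y_n\to\xi$, along the whole sequence. After discarding finitely many terms, we thus have $\operatorname{dist}(y_n,L)\ge2c$ for some $c>0$. We may assume that $\varepsilon<c$, and it suffices to prove the estimate with $4\varepsilon$ in place of $\varepsilon$.

Take $R$ from Lemma 4.1 for $B=\{y_n\mid n\in\mathbb N\}$, with $R\ge\sup_n\|y_n\|+\varepsilon$. Take $\delta$ from Lemma 4.5. Choose $n_0$ with $|\Lambda(y_{n_0})-\bar\Lambda|<\delta/2$, and set $x_0=y_{n_0}$. We construct finite systems $\mathbf a_k$, with limits $z_k$, such that

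$$L\subset N_{\mathbf a_k},\qquad|\Lambda(z_k)-\bar\Lambda|<\delta/2,\qquad\|z_k-y_{n_k}\|\le2\varepsilon . \tag{4.4}$$

Let $\mathbf a_0$ be the empty system. Its trajectory is constant, so $z_0=x_0$.

Suppose that $\mathbf a_k$ is given. Choose an integer $t_k>k$ from which on its trajectory stays within $\varepsilon$ of $z_k$. By Lemma 4.1(iii), there is $\eta_k>0$ such that every $\eta_k$-extension changes $x$ by at most $\varepsilon$ on $[0,kt_k]$. We also require $\eta_0<w_0$ and, for $k\ge1$, $\eta_k\le\eta_{k-1}/2$.

Each functional of $\mathbf a_k$ vanishes on $L$, and so tends to zero along $(y_n)$. As there are finitely many of them, there are $y_n'\in N_{\mathbf a_k}$ with $\|y_n'-y_n\|\to0$. The sequence $(y_n')$ has no strongly convergent subsequence. Hence only finitely many of its terms lie in $L+\mathbb Rz_k$. We can thus choose $n_{k+1}\in J_{k+1}$, larger than $n_k$, such that $y=y'_{n_{k+1}}$ satisfies

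$$\|y-y_{n_{k+1}}\|\le\varepsilon,\qquad|\Lambda(y)-\bar\Lambda|<\delta/2,\qquad y\notin L+\mathbb Rz_k .$$

By (4.4), $z_k\notin L$. Lemma 4.4 therefore provides a finite $(\eta_k/2)$-extension $\mathbf a_{k+1}$ with $L\subset N_{\mathbf a_{k+1}}$ and $\operatorname{dist}(z_{k+1},L+\mathbb R_+y)\le\delta$, for which $e(z_{k+1})$ is as close to $e(z_k)$ as we wish. By Lemma 4.2(i), the second components of $\Lambda(z_{k+1})$ and $\Lambda(z_k)$ both equal $\nabla f(x_0)|_L$. So we can ensure that $|\Lambda(z_{k+1})-\bar\Lambda|<\delta/2$. Lemma 4.5 now gives $\|z_{k+1}-y\|\le\varepsilon$, and (4.4) holds for $k+1$.

Let $\mathbf a=(a_j)$ be the union of the systems $\mathbf a_k$. Since $\sum_{i\ge k}\eta_i/2\le\eta_k$, it is a system and an $\eta_k$-extension of each $\mathbf a_k$. On $[t_k,kt_k]$, its trajectory is therefore within $2\varepsilon$ of $z_k$, and within $4\varepsilon$ of $y_{n_k}$. The operator $Ax=(\langle a_j,x\rangle)_j$ is compact because $\sum_j\|a_j\|^2<+\infty$. Undoing the translation produces $b$. ∎

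## 5. Asymptotic analysis

Let $\sigma(t)$ denote the Cesàro average of a trajectory. It equals $t^{-1}\int_0^tx(\tau)\,\mathrm d\tau$ in continuous time and $t^{-1}\sum_{\tau<t}x(\tau)$ in discrete time. Our main result reads as follows.

**Theorem 5.1.** *Let $f$ satisfy* (A1)–(A2). *Fix one of the dynamics* (ID), (MF), (MD), (PP), *with its additional assumptions. The following assertions are equivalent:*

*(i) $f$ satisfies* (W).

*(ii) For every admissible $\Phi$, every trajectory converges weakly to a minimizer of $\Phi$.*

*(iii) The average $\sigma(t)$ converges weakly whenever $p(0)=\nabla f(x(0))$ and the potential is admissible and of the form $\|(Ax-b)_+\|^2/2$, where $A:X\to\ell^2$ is compact, $b\in\ell^2$, and $Ax\le b$ has a solution.*

*Proof.* (i) ⟹ (ii). By Proposition 2.1 and Theorem 3.1(iii), $x(t_n)$ converges weakly to a point of $S$ for every sequence $t_n\to+\infty$. Interlacing two such sequences shows that the limit is always the same.

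(ii) ⟹ (iii). This is clear, since trajectories are bounded.

(iii) ⟹ (i). Suppose that (W) fails. After extraction, there is a sequence $(y_n)$ such that $D_f(\xi,y_n)$ converges for all $\xi$, while

$$y_{2n}\rightharpoonup\bar y_0,\qquad y_{2n+1}\rightharpoonup\bar y_1,\qquad\bar y_0\ne\bar y_1 .$$

Apply Theorem 4.6 with $L$ the line through $\bar y_0$ and $\bar y_1$, with $J_k$ the integers of the same parity as $k$, and with $\varepsilon<\|\bar y_0-\bar y_1\|/2$. The resulting trajectory is bounded, so

$$\|\sigma(kt_k)-y_{n_k}\|\le\varepsilon+\mathcal O(1/k).$$

A weak limit of $\sigma(t)$ would be within $\varepsilon$ of both $\bar y_0$ and $\bar y_1$, which is impossible. ∎

The construction also shows that no kernel allows the strong convergence in [17, Theorem 4.3] to extend from equations to inequalities in infinite dimensions.

**Corollary 5.2.** *Under the hypotheses of Theorem 5.1, let $\dim X=\infty$. There is a compact $A:X\to\ell^2$ such that $\|(Ax)_+\|^2/2$ is admissible and has a trajectory that does not converge strongly.*

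*Proof.* Take a weakly null sequence of unit vectors, and rescale its terms to points $y_n$ with $D_f(0,y_n)=1$. Then $(y_n)$ is bounded and weakly null, and $c=\inf_n\|y_n\|>0$. Apply Theorem 4.6 with $L=\{0\}$ and $\varepsilon<c/2$. A strong limit $\bar x$ would satisfy both $\|\bar x\|\le\varepsilon$ and $\|\bar x\|\ge c-\varepsilon$. ∎

*Remark 5.3.* In [17], the initial velocity $-\nabla f(x_0)$ selects the constrained minimizer of $f$. This choice does not restore convergence in general. Replacing $f$ by $f-\langle\nabla f(x_0),\cdot\rangle$ changes neither the equation for $x$ nor $D_f$. Our divergent solution, which starts at rest, then has exactly this initial velocity.

## 6. Further extensions

### 6.1. Alternating Bregman projections

For a non-empty closed convex set $C$, let $\Pi_Cx$ be the minimizer of $D_f(\cdot,x)$ on $C$. It satisfies, for all $\xi\in C$,

$$\langle\nabla f(x)-\nabla f(\Pi_Cx),\xi-\Pi_Cx\rangle\le0,\qquad D_f(\xi,\Pi_Cx)+D_f(\Pi_Cx,x)\le D_f(\xi,x). \tag{6.1}$$

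Reich [19] proved the weak convergence of alternating projections for kernels with a weakly sequentially continuous gradient.

**Theorem 6.1.** *Let $f$ satisfy* (A1)–(A2). *The iteration $x(t+1)=\Pi_H\Pi_Cx(t)$ converges weakly, for all intersecting closed convex sets $H,C$ and all initial points, if and only if $f$ satisfies* (W). *If* (W) *fails, divergence occurs with a closed hyperplane and a translate of a closed convex cone.*

*Proof.* By (6.1), $D_f(\xi,x(t))$ is non-increasing for $\xi\in H\cap C$, and $D_f(\Pi_Cx(t),x(t))\to0$. Thus $\|\Pi_Cx(t)-x(t)\|\to0$, and all weak cluster points lie in $H\cap C$. Sufficiency follows from Theorem 3.1.

Suppose that (W) fails, so that $\dim X=\infty$. Take $(y_n)$ and $L$ as in the proof of Theorem 5.1, translated so that $0\in L$. Choose $\zeta\in X^*$ vanishing on $L$, and $u\in X$ with $\langle\zeta,u\rangle=1$. Put $H=\ker\zeta$ and $Qx=x-\langle\zeta,x\rangle u$. Since $Qy_n-y_n\to0$, we may assume that $y_n\in H$.

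The restriction $f|_H$ satisfies (A1)–(A2). To a system $\mathbf a$ in $H^*$, associate the closed convex cone

$$C_{\mathbf a}=\big\{x\in X\ \big|\ \sqrt{2\Phi_{\mathbf a}(Qx)}\le\langle\zeta,x\rangle\big\},$$

for which $C_{\mathbf a}\cap H=S_{\mathbf a}$. Regard $x(t+1)=\Pi_H\Pi_{C_{\mathbf a}}x(t)$ as dynamics on $H$, with $p=\nabla f(x)|_H$ and $E_\xi=D_f(\xi,x)$. We check the three assertions of Lemma 4.1.

Assertion (i) follows from the first paragraph. In particular, $\|\Pi_{C_{\mathbf a}}x(t)-x(t)\|\to0$ and $x(t)\in H$ imply $\Phi_{\mathbf a}(x(t))\to0$.

For (ii), let $K$ be either of the two cones and let $\xi\in K$. Testing (6.1) with $\Pi_Kx+\xi$ gives $\langle\nabla f(\Pi_Kx),\xi\rangle\ge\langle\nabla f(x),\xi\rangle$.

For (iii), let $\mathbf a'$ be an $\eta$-extension of $\mathbf a$. Put $y=\Pi_{C_{\mathbf a}}x$ and $y'=\Pi_{C_{\mathbf a'}}x'$, with $x,x'$ in a bounded set. Then $y'\in C_{\mathbf a}$ and $y+\sqrt\eta\,\|Qy\|u\in C_{\mathbf a'}$. Testing the two variational inequalities with these points and adding, we get

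$$\langle\nabla f(y')-\nabla f(y),y'-y\rangle\le\langle\nabla f(x')-\nabla f(x),y'-y\rangle+\mathcal O(\sqrt\eta).$$

By (2.2), $y'\to y$ as $x'\to x$ and $\eta\to0$. The same argument shows that $\Pi_H$ is continuous, and (iii) follows by induction.

Consequently, the proof of Theorem 4.6 applies to these dynamics. We conclude as in Theorem 5.1. ∎

### 6.2. The entropic mirror flow

The entropy $f(x)=\int_0^1(x\log x-x)$ does not satisfy (A1)–(A2). The construction still applies, because each of its stages can be carried out on step functions.

**Theorem 6.2.** *There are $a_j\in L^\infty(0,1)$ and $b_j\in\mathbb R$ with $\sum_j(\|a_j\|_\infty^2+b_j^2)<+\infty$, and a positive step function $x_0$, with the following properties. The inequalities $\int a_jx\le b_j$ are satisfied by a positive step function, but the solution of*

$$\frac{\mathrm d}{\mathrm dt}\log x=-\sum_j\Big(\int_0^1a_jx-b_j\Big)_+a_j,\qquad x(0)=x_0,$$

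*does not converge weakly in $L^1(0,1)$.*

*Proof.* Let $X_n$ be the space of functions that are constant on the dyadic intervals of length $2^{-n}$, and let $\varrho_n\in X_n$ be the $n$th Rademacher function. Let $\chi_n$ be the indicator of $(0,1/2)$ for even $n$, and of $(1/2,1)$ for odd $n$. For $n\ge2$, put $y_n=\exp(\varrho_n\chi_n)$.

The conditional expectation of $y_n$ onto $X_{n-1}$ is $1+(\cosh1-1)\chi_n$. Call it $\bar y_0$ for even $n$ and $\bar y_1$ for odd $n$, and let $L$ be the line through these two points. We place the origin at $\bar y_0$. Thus $e=D_f(\bar y_0,\cdot)$, and our inequalities have $b_j=\int a_j\bar y_0$. Then $\Lambda(y_n)$ does not depend on $n$, and the $L^1$-distance from $y_n$ to $L$ is at least $(\sinh1)/2$. Set $x_0=y_2$, and measure weights by $\sum_j\|a_j\|_\infty^2$. We use the standard inequalities

$$D_f(v,y)\ge\int_0^1(\sqrt v-\sqrt y)^2\ge\frac{\|v-y\|_1^2}{2(\|v\|_1+\|y\|_1)} . \tag{6.2}$$

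The vector field for $\log x$ is Lipschitz on bounded subsets of $L^\infty$. Along a solution, $e(x(t))$ is non-increasing. By (6.2), $\|x(t)\|_1$ is therefore bounded, uniformly over all systems, and so is the $L^\infty$-norm of the derivative of $\log x$. Hence solutions are global. By Gronwall's inequality, extensions of small weight change them little in $L^\infty$ on bounded time intervals.

If all functionals belong to $X_n$, the solution stays in $\{x\in X_n\mid x>0,\ e(x)\le e(x_0)\}$. This is a compact set of functions with values in a compact interval $I_n\subset(0,+\infty)$. Modify $s\log s-s$ outside a neighborhood of $I_n$, to obtain a function on $\mathbb R$ whose second derivative lies between two positive constants. This gives a kernel on $(X_n,\|\cdot\|_2)$ that meets the assumptions for (MF) and has the same trajectories from $x_0$. So Lemmas 4.2 and 4.4 hold in each $X_n$, where all norms are equivalent.

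Now run the induction in the proof of Theorem 4.6, with the targets $y_3,y_4,\dots$ and with distances measured in $L^1$. Before the step with target $y_n$, the functionals and the current limit $z\notin L$ belong to $X_{n-1}$. The functionals annihilate $\bar y_1-\bar y_0$, and hence also $y_n-\bar y_0$. Since $y_n\notin X_{n-1}$, Lemma 4.4 applies in $X_n$. It gives a new limit that is arbitrarily close to a positive function $v\in L+\mathbb R_+(y_n-\bar y_0)$, with $\Lambda(v)$ arbitrarily close to $\Lambda(z)$.

The algebraic estimate (4.3) remains valid. Its coefficient is bounded independently of $n$, by the bound on $\|v\|_1$ and the lower bound on the distance from $y_n$ to $L$. Together with (6.2), it gives

$$\|v-y_n\|_1^2\le C\,|\Lambda(v)-\Lambda(y_n)|$$

with $C$ independent of $n$. This replaces Lemma 4.5.

For any prescribed $\varepsilon>0$, we thus obtain a solution with $\|x(t_n)-y_n\|_1\le\varepsilon$ for some times $t_n\to+\infty$. The integral of $y_n$ over $(0,1/2)$ alternates between $(\cosh1)/2$ and $1/2$. For small $\varepsilon$, the integral of $x(t)$ over $(0,1/2)$ therefore has no limit. ∎

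## 7. Examples

We test (W) in its dual form (3.1). Primes denote conjugate exponents. For $1<r,m<\infty$, the kernel $\|\cdot\|_r^m/m$ satisfies (A1)–(A2) on $\ell^r$ and on $L^r(0,1)$. It is strongly convex when $m=2$ and $r\le2$.

*Example 7.1 (Convergence without weak continuity).* Let $X$ be a Hilbert space, and let $f$ be a function of the norm that satisfies (A1)–(A2). Then $f^*=\psi(\|\cdot\|)$ with $\psi$ strictly increasing, and $\nabla f^*(p)=\psi'(\|p\|)p/\|p\|$ for $p\neq0$. If $f^*(p_n)$ converges, so does $\|p_n\|$, and (3.1) follows. This covers $f(x)=\|x\|^2/2+\|x\|^4/4$. For an orthonormal sequence $(u_n)$, however,

$$\nabla f(u_1+u_n)\rightharpoonup3u_1\ne2u_1=\nabla f(u_1).$$

Similarly, for $f=\|\cdot\|_r^m/m$ on $\ell^r$,

$$\nabla f^*(p)=\|p\|_{r'}^{m'-r'}\,|p|^{r'-1}\operatorname{sign}p . \tag{7.1}$$

If $p_n$ converges weakly and $\|p_n\|_{r'}$ converges, then $\nabla f^*(p_n)$ is bounded and converges coordinatewise. So (W) holds for all $r$ and $m$.

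*Example 7.2 (Function spaces).* Let $f=\|\cdot\|_r^m/m$ on $L^r(0,1)$. With $\varrho_n$ and $\chi_n$ as in section 6.2, consider

$$p_n=\beta+\gamma\varrho_n\chi_n,\qquad\beta\in\mathbb R,\quad\gamma>0,\quad n\ge2 .$$

These functions have the same distribution, so $f^*(p_n)$ is constant, and $p_n\rightharpoonup\beta$. Formula (7.1) gives $\nabla f^*(p_n)=c\,g(p_n)$, where $c>0$ does not depend on $n$ and $g(s)=|s|^{r'-1}\operatorname{sign}s$. The weak limits along even and odd $n$ agree if and only if

$$g(\beta+\gamma)+g(\beta-\gamma)=2g(\beta).$$

So (W) forces $g$ to be affine, and it holds if and only if $r=2$. For every $r\ne2$, the proximal point method and alternating projections can thus fail to converge weakly. For $1<r<2$ and $m=2$, so can the mirror flow and mirror descent.

The same computation applies to $f(x)=\int_0^1\varphi(x)$ on $L^2(0,1)$, where $\varphi$ is strongly convex with a Lipschitz derivative and $g=(\varphi')^{-1}$. Among these kernels, only the quadratic ones make (ID) weakly convergent for all admissible potentials.

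*Example 7.3 (Separable kernels).* Let $f(x_1,x_2)=f_1(x_1)+f_2(x_2)$, where $f_1,f_2$ satisfy (A1)–(A2) on infinite-dimensional reflexive spaces $X_1,X_2$. In this case, (W) is equivalent to the weak sequential continuity of $\nabla f$.

To see this, assume (W), and let $p_n\rightharpoonup p$ in $X_1^*$. After extraction, $f_1^*(p_n)\to f_1^*(p)+\gamma$ with $\gamma\ge0$. Rescaling a weakly null sequence of unit vectors, we find $w_n\rightharpoonup0$ in $X_2^*$ with $D_{f_2^*}(w_n,0)=\gamma$. By (3.3), condition (3.1) applies to the sequence that interlaces $(p_n,0)$ and $(p,w_n)$. It yields $\nabla f_1^*(p_n)\rightharpoonup\nabla f_1^*(p)$. So $\nabla f_1^*$ is weakly sequentially continuous. The same then holds for its inverse $\nabla f_1$, which is bounded on bounded sets, and by symmetry for $\nabla f_2$.

In particular, by Example 7.1, condition (W) fails for the polynomial

$$f(x_1,x_2)=\tfrac12\|x_1\|^2+\tfrac12\|x_2\|^2+\tfrac14\|x_1\|^4\qquad\text{on }\ell^2\times\ell^2 .$$

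With this damping, every solution of (ID) converges strongly for every consistent linear equation $Ax=b$, by [17, Theorem 4.3]. For a suitable consistent system $Ax\le b$, some solution fails to converge even weakly and in average.
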